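# A short proof of the lifting theorem for codon optimization by 0-1 linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the codon optimization model of Arbib, Pınar, Rossi and Tessitore, an undesired motif at a given position is controlled by a family of cover inequalities. Their lifting theorem says that sequential lifting, in any order, turns any of these into the same stronger inequality. We give a short proof, consisting of one count and one feasible point. Lifting is taken over the 0-1 solutions of the assignment and cover constraints. If no motif contains another, the proof also applies to the whole model without its two bounds on motif counts. With those bounds the conclusion can fail, and we characterize when it holds. An appendix treats the two total unimodularity theorems of the same paper, the second of which requires a fixed motif position.

*Keywords:* Codon Optimization; Integer Linear Programming; Sequential Lifting; Total Unimodularity

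## 1. Introduction

Most amino acids have several codons, so a protein can be encoded by many DNA sequences. *Codon optimization with motif engineering* asks for an encoding that suits a host organism, contains many desired substrings (*motifs*) and contains few undesired ones. Condon and Thachuk (2012) approached the problem by dynamic programming. Arbib et al. (2020) formulated it as a 0-1 linear program and proved three theorems about the formulation.

This note concerns their Theorem 4.7, which we regard as the main one because it yields the inequality used in their computations. It states that this inequality is obtained from a cover inequality by sequential lifting in any order. The only earlier proof we know is theirs. It writes the first lifting coefficient as the value of an optimization problem, estimates that value, and leaves the other coefficients and the independence of the order to the reader. As printed, it also takes a maximum where lifting requires a minimum.

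We start from the final inequality instead. Its validity shows that coefficient 1 is always allowed. Changing one codon in the initial cover gives a point that excludes every larger coefficient, and this point is available in every lifting order. No lifting problem has to be solved, the two ends of the motif need no separate treatment, and no outside result is used.

The ingredients are classical. Sequential lifting goes back to Padberg (1975), and bounding a coefficient by a tight point is standard practice (Nemhauser and Wolsey, 1988). Covers under multiple-choice constraints were studied by Wolsey (1990) and Nemhauser and Vance (1994). The validity half of our proof is an instance of replacing a variable by a sum of mutually exclusive ones, as in the *copying* operation of Bärmann et al. (2023) and the lifting of Shao and Wu (2024). Our contribution is the resulting short and complete proof, together with the exact range of the theorem.

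The note is organized as follows. In Section 2 we recall the model. In Section 3 we prove the lifting theorem and examine the effect of further constraints. Conclusions are in Section 4. The Appendix, Section 5, deals with Theorems 4.1 and 4.2 of Arbib et al. (2020) and is not needed for the main proof.

## 2. Basics of the 0-1 formulation

### 2.1. Codons and motifs

Let $\pi=(\pi_1,\dots,\pi_n)$ be a protein, and let $C_k$ be the set of codons of $\pi_k$ in the standard genetic code. Let $D$ and $U$ be the sets of desired and undesired motifs.

A motif $\mu$ placed at base $i$ meets the codons with indices in
$$K=\{s,\dots,t\},\qquad s=\lceil i/3\rceil,\quad t=\lceil (i+|\mu|-1)/3\rceil .$$
For $k\in K$, let $C_k^\mu$ consist of the codons of $C_k$ that agree with $\mu$ on the bases they share with it. The dependence on $i$ is left implicit. Only placements for which all these sets are non-empty are considered. For $s<k<t$ all three bases are prescribed, so $C_k^\mu$ is a singleton.

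**Definition 2.1.** A *match* is a tuple $m=(m_k)_{k\in K}$ with $m_k\in C_k^\mu$ for all $k\in K$. □

Thus $\mu$ occurs at $i$ exactly when the codons selected on $K$ form a match.

### 2.2. Constraints

The 0-1 variable $x_k^c$ selects codon $c$ for $\pi_k$, and the 0-1 variable $y_i^\mu$ records motif $\mu$ at base $i$. The *assignment constraints* are
$$\sum_{c\in C_k}x_k^c=1,\qquad k=1,\dots,n. \tag{1}$$
For a placement of an undesired motif, write $y=y_i^\mu$ and $r=|K|-1$. Its *cover inequalities* are
$$-y+\sum_{k\in K}x_k^{m_k}\le r\qquad\text{for every match } m, \tag{2}$$
and the stronger inequality under study is
$$-y+\sum_{k\in K}\ \sum_{c\in C_k^\mu}x_k^c\le r. \tag{3}$$
These are (3), (8) and (10) in Arbib et al. (2020).

The *whole model* consists of (1), of (2) for all placements of undesired motifs, of the constraints
$$\sum_{c\in C_k^\mu}x_k^c\ge y_i^\mu\qquad\text{for all placements of }\mu\in D\text{ and all }k\in K, \tag{4}$$
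$$\sum_{\mu}y_i^\mu\le 1\qquad\text{for all } i, \tag{5}$$
and of the *count bounds*
$$\sum_{\mu\in D}\sum_i y_i^\mu\ge d,\qquad \sum_{\mu\in U}\sum_i y_i^\mu\le u. \tag{6}$$
The objective function plays no role here.

## 3. Lifting the cover inequalities

### 3.1. The main theorem

Fix a placement of an undesired motif, and let $X$ be the set of 0-1 solutions of (1) and (2) for that placement. Fix also a match $m$, and call its inequality (2) the *seed*. The variables to be lifted are the $x_k^c$ with $c\in C_k^\mu\setminus\{m_k\}$. They all have $k\in\{s,t\}$.

*Sequential lifting over $X$* starts with these variables fixed at 0 and frees them one at a time. Each freed variable is added to the left-hand side with the largest coefficient that keeps the inequality valid at all points of $X$ whose still-fixed variables are 0.

**Theorem 3.1** (Arbib et al., 2020, Theorem 4.7). *For every seed and every order of the variables, sequential lifting over $X$ yields (3).*

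**Proof.** A point of $X$ that selects a match has $y=1$ by (2). Any other point has at most $r$ ones in the double sum of (3), by (1). Hence (3) is valid on $X$.

Suppose that all coefficients so far are 1 and that $x_k^c$ is freed next. Coefficient 1 is allowed, since it gives (3) with the still-fixed variables deleted. To exclude $\alpha>1$, select the codons of $m$ with $c$ in place of $m_k$, select any codons outside $K$, and set $y=1$. This point is in $X$, its still-fixed variables are 0, and its left-hand side is $-1+r+\alpha>r$. So every coefficient is 1. □

### 3.2. Additional constraints

Arbib et al. (2020) do not name the set over which they lift, and their proof does not use (4)–(6). The argument above settles the question for any set of additional constraints.

**Proposition 3.2.** *Let $X'$ be any set of 0-1 solutions of (1) and (2), possibly involving further variables, and fix a seed. Sequential lifting over $X'$ yields (3) in every order if and only if, for each variable to be lifted, some point of $X'$ satisfies (3) with equality, has that variable equal to 1, and has all other variables to be lifted equal to 0.*

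**Proof.** If such points exist, use them in the proof of Theorem 3.1. Conversely, lift a given variable first. Its coefficient is 1 plus the least slack of (3) over the points of $X'$ where it equals 1 and the other variables to be lifted equal 0. The coefficient is therefore 1 only if one of these points has slack 0. □

The next statement uses a standing assumption of Arbib et al. (2020), that no motif is a substring of another.

**Corollary 3.3.** *If no motif is a substring of another, Theorem 3.1 also holds over the whole model without the count bounds (6).*

**Proof.** Given any encoding, set $y_j^\nu=1$ exactly when motif $\nu$ occurs at base $j$. Then (1), (2) and (4) hold. So does (5), since of two motifs occurring at the same base one would be a prefix of the other. Hence every point used in the proof of Theorem 3.1 extends to a solution. □

The count bounds cannot be included in general.

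**Proposition 3.4.** *Over the whole model with (6), a lifting coefficient can equal 2, even if no motif is a substring of another.*

**Example 3.5.** Let $\pi$ consist of three *Lysines* (codons AAA, AAG) followed by two *Tryptophans* (codon TGG). Take $d=u=1$ and
$$D=\{\mathrm{TGGT}\},\qquad U=\{\mathrm{AAAAAAA},\ \mathrm{AAAAG},\ \mathrm{GGTGG}\}.$$
Every encoding ends in TGGTGG. This supplies the desired motif and uses up the one undesired occurrence allowed.

Place $\mu=\mathrm{AAAAAAA}$ at $i=1$, so that $y=0$ in every solution, and take the seed
$$-y+x_1^{\mathrm{AAA}}+x_2^{\mathrm{AAA}}+x_3^{\mathrm{AAA}}\le 2 .$$
The only variable to be lifted is $x_3^{\mathrm{AAG}}$. The codon pair AAA AAG contains AAAAG, so $x_3^{\mathrm{AAG}}=1$ forces the second codon, and then the first, to be AAG. The encoding AAG AAG AAG TGG TGG is feasible, and the left-hand side of the seed is 0 there. The lifting coefficient is thus 2. □

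## 4. Conclusion

The lifting theorem follows from two facts: (3) is valid, and it is tight at each match obtained from the seed by changing one codon. Further constraints never affect the first fact. They can raise a lifting coefficient only by removing the tight points, as the count bounds sometimes do.

## 5. Appendix: Total unimodularity

A matrix is *totally unimodular* if all its square sub-matrices have determinant $0$ or $\pm1$. A family of sets is *laminar* if any two members are disjoint or nested. Both matrix theorems of Arbib et al. (2020) follow from a classical fact due to Edmonds (1970); see also Schrijver (2003, Chapter 41). We include its usual proof.

**Lemma 5.1.** *A 0-1 matrix whose rows are the incidence vectors of the members of two laminar families is totally unimodular.*

**Proof.** Sub-matrices have the same form, so we consider a square matrix and use induction on its order. We may assume that the rows are distinct and non-zero.

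Proceeding from larger sets to smaller ones, subtract from each row the rows of its maximal proper subsets in the same family. The determinant is unchanged, and each family now consists of disjoint sets. If every column has two ones, the rows of each family sum to the all-ones vector and the determinant is 0. Otherwise, expand along a column with at most one 1 and apply induction. □

The first theorem holds for all desired motifs and positions at once, which includes Theorem 4.1 of Arbib et al. (2020).

**Theorem 5.2.** *For the standard genetic code, the coefficients of the codon variables in (1) and (4) form a totally unimodular matrix.*

**Proof.** Regard the sets $C_k$ as disjoint. Each row is the subset of some $C_k$ obtained by prescribing a prefix of the codon (possibly empty), a suffix, or only the middle base.

The last case, which needs a motif of length 1, reduces to the first. Indeed, the middle base is constant on $C_k$ except for *Serine*, where it separates the prefixes TC and AG, and for *stop*, where it separates TA and TG.

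Sets defined by prefixes form a laminar family, and so do sets defined by suffixes. Lemma 5.1 applies. □

**Theorem 5.3** (Arbib et al., 2020, Theorem 4.2). *For one motif at one position, the coefficients of the codon variables in (2) form a totally unimodular matrix.*

**Proof.** The rows are indexed by matches, and the column of $x_k^c$, for $k\in K$, is the set of matches with $m_k=c$. The columns with $k=t$ are disjoint sets. Those with $k=s$ are also disjoint, and every other non-zero column is the set of all matches. The columns therefore form two laminar families, and Lemma 5.1 applies to the transpose. □

The original statement fixes only the motif, although its proof also fixes the position. The latter restriction is necessary.

**Proposition 5.4.** *The coefficients of the codon variables in the cover inequalities of one motif at several positions need not form a totally unimodular matrix.*

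**Example 5.5.** Let $\pi$ consist of seven *Lysines*, and let $\mu=\mathrm{GAAAAAAA}$. At positions 3, 6 and 12 the motif splits as [··G][AAA][AAA][A··], and the cover inequalities include
$$\begin{aligned}
-y_3^\mu+x_1^{\mathrm{AAG}}+x_2^{\mathrm{AAA}}+x_3^{\mathrm{AAA}}+x_4^{\mathrm{AAG}}&\le3,\\
-y_6^\mu+x_2^{\mathrm{AAG}}+x_3^{\mathrm{AAA}}+x_4^{\mathrm{AAA}}+x_5^{\mathrm{AAA}}&\le3,\\
-y_{12}^\mu+x_4^{\mathrm{AAG}}+x_5^{\mathrm{AAA}}+x_6^{\mathrm{AAA}}+x_7^{\mathrm{AAA}}&\le3.
\end{aligned}$$
On the columns $x_3^{\mathrm{AAA}},x_4^{\mathrm{AAG}},x_5^{\mathrm{AAA}}$ these rows read $(1,1,0)$, $(1,0,1)$, $(0,1,1)$, with determinant $-2$. □
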